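# How Far Hermite Polynomial Features Are from Optimal on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermite polynomial features give short approximations of the Gaussian kernel, and a short mean embedding collects little privacy noise. These features are optimal for Gaussian data. We ask how many features could be saved on other log-concave data. We compare the best-tuned Hermite features, truncated in eigenvalue order, with kernel PCA under the true distribution. For every log-concave density on $\mathbb R^D$ with tails wider than Gaussian, the ratio of the two feature counts is at most an explicit constant $\kappa_D$ as the error tends to zero. Independent exponential coordinates attain this constant in every dimension and at every length scale. Here $\kappa_1=\pi/\sqrt3$, $\kappa_2\approx7.01$ and $\kappa_D=D^{(1/2+o(1))D}$. Without the tail condition, the same upper bound holds at fixed error as the length scale tends to zero. The weaker bound $(9D)^{2D}$ holds at all length scales once the error is below a threshold depending only on $D$. The main tool is a new sharp inequality for the smallest ellipsoid around a body $\{|\omega|^2\le g(x)\}$ with $g$ concave.

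## 1 Introduction

A generator can be trained privately by releasing a noisy kernel mean embedding of the data and then fitting synthetic samples to it (Harder et al., 2021). The embedding is first cut to finitely many features, and every feature receives noise. The number of features needed for a given accuracy therefore sets the total noise.

For this reason, Vinaroz et al. (2022) built their method, DP-HP, on Hermite polynomial features. These come in a natural order, with the informative ones first. Their Proposition B.1 proves geometric decay of the kernel error for one-dimensional standard normal data. On Gaussian data, no features of the same length have smaller mean-square error, because the Hermite features are the principal components of the kernel.

However, attributes such as incomes and waiting times are skewed and have heavier tails. Their principal components depend on the whole unknown distribution, whereas Hermite features depend only on a centre and a covariance matrix. How much does this restriction cost?

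We answer this question for log-concave data. To the distribution and the target accuracy we attach a convex body in position–frequency space. For wide tails and high accuracy, the optimal feature count is proportional to its volume. The best Hermite count is proportional, with the same factor, to the volume of the smallest ellipsoid around it. We then determine the largest possible ratio of these volumes.

In this regime, no other features can shorten a one-dimensional Hermite map by more than a factor $\pi/\sqrt3\approx1.81$. In five dimensions, a typical size for the product kernel of DP-HP, the factor is about $1480$, and exponential data attain it.

## 2 Background

### 2.1 Kernel approximation

Let $k(x,x')=\exp(-|x-x'|^2/(2l^2))$ on $\mathbb R^D$, with reproducing kernel Hilbert space $\mathcal H$. A *truncated feature map* of length $N$ is a tuple $\phi=(\phi_1,\dots,\phi_N)$ of orthonormal functions in $\mathcal H$. The vector $\phi(x)$ gives the coordinates of the projection of $k(x,\cdot)$ onto their span. The squared norm of the discarded part, and its mean under a data distribution $P$, are

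$$
r(x)=1-|\phi(x)|^2,\qquad \operatorname{err}_P(\phi)=\mathbb E_{X\sim P}\,r(X).
$$

By Jensen's inequality, $\operatorname{err}_P$ bounds the expected squared norm of the discarded part of an empirical mean embedding. By Cauchy–Schwarz, it also bounds $\mathbb E|k(X,X')-\phi(X)^\top\phi(X')|$ for independent $X,X'\sim P$. The latter is the error considered by Vinaroz et al.

If $P$ has density $p$, the least error at length $N$ is $\sum_{j>N}\lambda_j$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the operator $T_p$ on $L^2(\mathbb R^D)$ with kernel $\sqrt{p(x)}\,k(x,x')\sqrt{p(x')}$. Kernel PCA (Schölkopf et al., 1998) attains this error. We write $N_*(\alpha)$ for the least length with error at most $\alpha$.

### 2.2 Hermite polynomial features

For $0<\rho<1$, Mehler's formula gives an orthonormal basis of $\mathcal H$ when $D=l=1$:

$$
\phi^\rho_c(y)=(1-\rho^2)^{1/4}\sqrt{\frac{\rho^c}{2^cc!}}\;H_c\Big(y\sqrt{\tfrac{1-\rho^2}{2\rho}}\Big)\,e^{-(1-\rho)y^2/2},\qquad c=0,1,\dots
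$$

These are the features of DP-HP, with the input rescaled so that $\rho$ can vary while the kernel stays fixed.

In general, choose a centre $x_0$, an orthogonal matrix $U$ and scales $\sigma_1,\dots,\sigma_D>0$. Put

$$
y=\frac{U(x-x_0)}{l},\qquad \beta_i=2\operatorname{arsinh}\frac{l}{2\sigma_i},\qquad \rho_i=e^{-\beta_i},\qquad \phi_c(x)=\prod_{i=1}^D\phi^{\rho_i}_{c_i}(y_i).
$$

The $\phi_c$ are the kernel PCA features of the Gaussian density proportional to $e^{-Q}$, where

$$
Q(x)=\sum_i\frac{l^2y_i^2}{2\sigma_i^2}=\sum_i\frac{(1-\rho_i)^2}{2\rho_i}\,y_i^2 .
$$

Their eigenvalues are $\prod_i(1-\rho_i)\rho_i^{c_i}$ (Zhu et al., 1997).

A *Hermite map* keeps the $N$ features with the largest eigenvalues, that is, with the smallest values of $\beta\cdot c$. Ties may be broken in any way. We write $N_H(\alpha)$ for the least length of a Hermite map with error at most $\alpha$, over all $x_0$, $U$ and $\sigma$.

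### 2.3 Log-concave data

We write a log-concave density as $p=p_0e^{-V}$, where $V:\mathbb R^D\to[0,\infty]$ is convex and lower semicontinuous with minimum $0$. For $L>0$, define the convex bodies

$$
\Omega_L=\{x:V(x)\le L\},\qquad K_L=\{(x,\omega)\in\mathbb R^{2D}:V(x)+|\omega|^2/2\le L\}.
$$

Let $R_L$ be the radius of the largest ball inside $\Omega_L$. We say that $P$ has *wide tails* if $R_L/\sqrt L\to\infty$. Examples are products of exponential, Laplace and logistic distributions, and their invertible affine images.

For a convex body $K$, we write $\mathcal E(K)$ for the ellipsoid of least volume containing it.

### 2.4 Differential privacy

Every truncated feature map satisfies $|\phi(x)|\le1$, so its mean over $m$ records has sensitivity at most $2/m$. The Gaussian mechanism calibrated to this bound adds noise with expected squared norm proportional to $N/m^2$. Thus $N_H/N_*$ is also the ratio of noise energies at the same privacy level and error tolerance. Both maps may be tuned to $P$, and we do not count the privacy cost of tuning.

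## 3 Our results

### 3.1 The price of Hermite features

Define

$$
\kappa_D=\pi^{D/2}\,\frac{\Gamma(3D/2+1)}{D!}\Big(\frac{2D}{2D+1}\Big)^{D}\Big(1+\frac1D\Big)^{D/2}\sqrt{\frac{D+1}{2D+1}} .
$$

**Theorem 1.** *Let $P$ have a log-concave density on $\mathbb R^D$.*

1. *If $P$ has wide tails, then $\limsup_{\alpha\to0}N_H(\alpha)/N_*(\alpha)\le\kappa_D$ for every fixed $l>0$.*
2. *If $P$ has independent exponential coordinates, then $\lim_{\alpha\to0}N_H(\alpha)/N_*(\alpha)=\kappa_D$ for every fixed $l>0$.*
3. *With no tail condition, $\limsup_{l\to0}N_H(\alpha)/N_*(\alpha)\le\kappa_D$ for every fixed $\alpha\in(0,1)$.*
4. *There is $\alpha_D>0$, depending only on $D$, such that $N_H(\alpha)\le(9D)^{2D}N_*(\alpha)$ for all $l>0$ and $0<\alpha\le\alpha_D$.*

The proof is in Appendix D. Its first two parts follow from the next two theorems.

### 3.2 Feature counts as volumes

**Theorem 2.** *Let $P$ be log-concave with wide tails, and fix $l>0$. As $L\to\infty$,*

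$$
N_*(e^{-L})\sim\frac{\operatorname{vol}K_L}{(2\pi l)^D},\qquad N_H(e^{-L})\sim\frac{\operatorname{vol}\mathcal E(K_L)}{(2\pi l)^D}.
$$

The first formula is an eigenvalue law of classical type, proved in Appendix B. The second is proved in Appendix C. It includes a lower bound against every choice of centre, axes and scales, however they depend on $L$.

**Remark.** Theorem 2, and hence parts 1 and 2 of Theorem 1, also hold for the root-mean-square kernel error $\operatorname{rms}(\phi)=(\mathbb E|k(X,X')-\phi(X)^\top\phi(X')|^2)^{1/2}$. To see this, let $R$ be the operator with kernel $\sqrt{p(x)}\,(k(x,x')-\phi(x)^\top\phi(x'))\sqrt{p(x')}$. Then $0\preceq R\preceq T_p$. Its trace is $\operatorname{err}_P$ and its Hilbert–Schmidt norm is $\operatorname{rms}$. Splitting the trace along the top $N_*(\alpha)$ eigenvectors of $T_p$ gives

$$
\operatorname{rms}\le\operatorname{err}_P\le\sqrt{N_*(\alpha)}\,\operatorname{rms}+\alpha .
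$$

Since $N_*(e^{-L})$ is polynomially bounded in $L$, changing the error measure changes $L$ by $O(\log L)$. By (5) below, this changes the volumes by a factor $1+o(1)$. For this error, kernel PCA is optimal among all kernels of rank $N$, so the comparison covers Fourier features as well.

### 3.3 A sharp volume inequality

**Theorem 3.** *Let $2s$ be a positive integer and put $n=D+2s+1$. Let $g\ge0$ be concave, upper semicontinuous and not identically zero on a convex body $\Omega\subset\mathbb R^D$. Then $K=\{(x,\omega)\in\Omega\times\mathbb R^{2s}:|\omega|^2\le g(x)\}$ satisfies*

$$
\frac{\operatorname{vol}\mathcal E(K)}{\operatorname{vol}K}\le\pi^{D/2}\frac{\Gamma(D+s+1)}{\Gamma(D/2+s+1)}\Big(\frac{n-1}{n}\Big)^{D/2+s}\Big(1+\frac1{2s}\Big)^{s}\sqrt{\frac{2s+1}{n}} .
$$

*Equality holds for $g(x)=1-\sum_ix_i$ on the simplex $\{x_i\ge0,\ \sum_ix_i\le1\}$.*

For $s=D/2$, the right side is $\kappa_D$.

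**Why a new inequality?** Among all convex bodies, the simplex has the largest ratio (Barthe, 1998). In $\mathbb R^{2D}$, that bound is $2.42$ for $D=1$ and $D^{(1+o(1))D}$ in general, roughly the square of the right answer.

Our proof, in Appendix A, applies Barthe's reverse Brascamp–Lieb inequality to gamma densities whose shapes depend on the points where $K$ touches its ellipsoid. This can fall short when a contact point lies near the top of the ellipsoid. In that case we derive a second bound and show that the two bounds cannot both fall short.

## 4 Related Work

Three lines of work meet here. The first releases private kernel means (Balog et al., 2018; Harder et al., 2021; Ding et al., 2026), or shortens the feature maps that approximate a kernel (Dao et al., 2017; Cloninger et al., 2026).

The second studies spectra and Hermite expansions. Widom (1964) derived eigenvalue asymptotics for weighted convolution operators, and the first formula of Theorem 2 is a law of this kind. Our proof of it uses the coherent-state method of Berezin (1972) and Lieb (1973). The correspondence between Hermite functions and discs in phase space is classical (Daubechies, 1988). Fasshauer and McCourt (2012) use the Gaussian scale as a free parameter of the kernel expansion. Hu and Yu (2026) choose Hermite scales by balancing spatial and frequency truncation errors.

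The third concerns extremal ellipsoids. Lifting John's contact points to a cone is due to Ball (1991), and Barthe (1998) used it for enclosing ellipsoids. Functional analogues of these ellipsoids were developed by Li et al. (2021), Ivanov and Tsiutsiurupa (2021), and Ivanov and Naszódi (2022). We are not aware of an earlier sharp bound for the class in Theorem 3.

The closest statements to Theorem 1 are the Gaussian eigenexpansion of Zhu et al. (1997) and Proposition B.1 of Vinaroz et al. (2022). Both assume Gaussian data. We know of no earlier comparison between Hermite and optimal features that holds across log-concave distributions.

## 5 Examples

All values below follow from the theorems and their proofs. Throughout, $L=\log(1/\alpha)$.

**The worst case.** Stirling's formula gives $\kappa_D\sim\frac{\sqrt3}{2}\big(\frac{27\pi D}{8e}\big)^{D/2}$. The first values, rounded, are:

| $D$ | 1 | 2 | 3 | 4 | 5 |
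|---|---|---|---|---|---|
| $\kappa_D$ | 1.81 | 7.01 | 35.6 | 215 | 1480 |

**One skewed attribute.** For the standard exponential distribution,

$$
N_*\sim\frac{2\sqrt2}{3\pi}\,\frac{L^{3/2}}{l},\qquad N_H\sim\Big(\frac23\Big)^{3/2}\frac{L^{3/2}}{l}.
$$

The ellipse $\mathcal E(K_L)$ corresponds to the Gaussian $\mathcal N(L/3,L/6)$, which is far from the moment-matched $\mathcal N(1,1)$.

**One symmetric attribute.** For the Laplace distribution, $K_L$ is a linear image of $\{\omega^2\le1-|x|\}$. Its smallest enclosing ellipse is the unit disc, so $N_H/N_*\to3\pi/8\approx1.18$.

**Retuning is necessary.** Suppose $P$ has wide tails and $x_0,U,\sigma$ are held fixed. Inequality (10) and Lemma C.1(a) force a length of order at least $R_L^D\operatorname{vol}\Omega_L$. Since $N_*=O(L^{D/2}\operatorname{vol}\Omega_L)$, no single Hermite sequence stays within a constant factor at all accuracies.

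**Log-concavity cannot be dropped.** Take $D=l=1$, $\alpha=1/8$ and $P=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$. Combining the principal subspaces of the two components bounds $N_*$ independently of $R$. For any centre, at least a quarter of the mass has $|y|\ge R$, so some such point has $r(x)\le1/2$. Lemma C.1(a) and (c) then give $N_H\ge R/120-1$.

## 6 Summary and Discussion

For log-concave data with wide tails, the high-accuracy price of Hermite features is a volume ratio, and its exact worst case is $\kappa_D$. In this regime there is little room to shorten well-tuned one-dimensional maps, such as those in the sum kernel of DP-HP. There can be much more room in a product kernel.

Our results concern feature length at a given approximation error, and do not bound the quality of a trained generator. For $D\ge2$, the lower bound concerns truncation in eigenvalue order. It does not cover other index sets, such as the coordinatewise cut-off used in DP-HP. We do not know whether part 1 of Theorem 1 holds with the same constant when the tail condition is removed.

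# Appendix

## A The volume inequality

We use two published results.

**John's theorem (John, 1948).** *For a convex body $K\subset\mathbb R^d$, the ellipsoid $\mathcal E(K)$ is unique. Shrinking it by the factor $d$ about its centre gives a subset of $K$. If $\mathcal E(K)$ is the unit ball, some finitely supported probability measure on $K\cap S^{d-1}$ has mean $0$ and covariance $I/d$.*

**Reverse Brascamp–Lieb inequality (Barthe, 1998).** *Let unit vectors $e_i\in\mathbb R^d$ and weights $b_i>0$ satisfy $\sum_ib_ie_ie_i^\top=I$. Let $F_i\ge0$ be integrable on $\mathbb R$. If $F\ge0$ is measurable and $F(\sum_ib_it_ie_i)\ge\prod_iF_i(t_i)^{b_i}$ for all real $t_i$, then $\int F\ge\prod_i(\int F_i)^{b_i}$.*

### A.1 A scalar lemma

For $a\ge0$, put

$$
\Lambda(a)=\log(1+2a),\qquad \Phi(a)=\log\Gamma(a+1)-(a+\tfrac12)\Lambda(a).
$$

Both functions vanish at $0$.

**Lemma A.1.** *The function $\Phi$ is strictly concave. For every $s>0$ there is $\theta>0$ such that $f=\Phi-\theta\Lambda$ satisfies $f(a)\ge(a/s)f(s)$ for all $a\ge0$.*

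*Proof.* Put $z=a+\frac12$ and $u(t)=1-\frac{t/2}{\sinh(t/2)}$. The integral formula for the trigamma function $\psi'$ gives

$$
-\Phi''(a)=\frac1z-\psi'(z+\tfrac12)=\int_0^\infty e^{-zt}u(t)\,dt>0 .
$$

Since $u(0)=u'(0)=0$, two integrations by parts give

$$
h(z):=z-z^2\psi'(z+\tfrac12)=\int_0^\infty e^{-zt}u''(t)\,dt .
$$

We claim that $h$ is strictly decreasing on $[\frac12,\infty)$. Direct differentiation gives

$$
\sinh^3t\,\Big(\frac{t}{\sinh t}\Big)''=\frac{t(3+\cosh2t)}2-\sinh2t=\sum_{j\ge1}\frac{4^j(2j-3)}{2\,(2j+1)!}\,t^{2j+1}.
$$

Only the first coefficient is negative. Hence $u''$ is positive up to some $t_0>0$ and negative afterwards. It follows that

$$
-e^{zt_0}h'(z)=\int_0^\infty e^{-z(t-t_0)}\,t\,u''(t)\,dt
$$

is increasing in $z$. It is positive at $z=\frac12$, because $h'(\frac12)=1-\pi^2/6+\zeta(3)/2<-0.04$. This proves the claim.

Now choose

$$
\theta=\frac{\Phi(s)-s\Phi'(s)}{\Lambda(s)-s\Lambda'(s)},
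$$

which is positive by strict concavity. The function $F(a)=f(a)-(a/s)f(s)$ satisfies $F(0)=F(s)=F'(s)=0$. By Rolle's theorem, $F''(a_*)=0$ for some $a_*\in(0,s)$.

Since $z^2F''(a)=\theta-h(z)$ is increasing, $F$ is concave on $[0,a_*]$ and convex on $[a_*,\infty)$. On the second interval, $F\ge0$ because $F(s)=F'(s)=0$. On the first, $F\ge0$ because it is nonnegative at both ends. ∎

### A.2 Proof of Theorem 3

**Normalization.** By uniqueness, $\mathcal E(K)$ is invariant under orthogonal maps of $\omega$. It therefore has the form $\{|A(x-x_0)|^2+|\omega|^2/M\le1\}$. After an affine change of $x$ and a scaling of $\omega$, we may assume that it is the unit ball of $\mathbb R^{n-1}$. Then

$$
\frac{\operatorname{vol}\mathcal E(K)}{\operatorname{vol}K}=\frac{\pi^{D/2}\,\Gamma(s+1)}{\Gamma(D/2+s+1)\int_\Omega g^s}. \tag{1}
$$

Let $w_i>0$ be the weights of John's measure, and let $u_i\in\Omega$ be the $x$-coordinates of its atoms. Then $g(u_i)\ge1-|u_i|^2$. The vectors $v_i=(\sqrt{n-1}\,u_i,1)\in\mathbb R^{D+1}$ satisfy $\sum_iw_iv_iv_i^\top=I$ and $|v_i|^2\le n$.

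Define $a_i\ge0$ by $|v_i|^2=n/(1+2a_i)$, and put $b_i=w_i|v_i|^2$. Taking the trace and using $\sum_iw_i=1$ gives

$$
\sum_ib_i=D+1,\qquad\sum_ib_ia_i=s,\qquad1-|u_i|^2=\frac n{n-1}\cdot\frac{2a_i}{1+2a_i}. \tag{2}
$$

On the cone $\mathcal C=\{(\sqrt{n-1}\,tx,\,t):t>0,\ x\in\Omega\}$, define $G=t\,g(x)$. Put

$$
J_q=\int_{\mathcal C}G^qe^{-t}=(n-1)^{D/2}\,\Gamma(D+q+1)\int_\Omega g^q,\qquad q\in\{0,s\}.
$$

By (1), the inequality to be proved is equivalent to $J_s\ge J^*$, where

$$
J^*=\Big(\frac{2s}{n-1}\Big)^sn^{n/2}e^{\Phi(s)} .
$$

We apply Barthe's inequality with $e_i=v_i/|v_i|$ and $t_i=S_i/|v_i|$. It then reads as follows: if $F(\sum_iw_iS_iv_i)\ge\prod_iF_i(S_i)^{b_i}$ for all $S_i>0$, then

$$
\int F\ge\prod_i\Big(|v_i|^{-1}\int_0^\infty F_i\Big)^{b_i}.
$$

**First bound.** The point $\sum_iw_iS_iv_i$ lies in $\mathcal C$, and its last coordinate is $t=\sum_ib_iS_i/|v_i|^2$. At this point,

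$$
G\overset{(a)}\ge\sum_iw_iS_i(1-|u_i|^2)\overset{(b)}=\frac2{n-1}\sum_ib_ia_iS_i\overset{(c)}\ge\frac{2s}{n-1}\prod_iS_i^{b_ia_i/s}.
$$

Here (a) is concavity of $g$, (b) is (2), and (c) is the weighted AM–GM inequality.

Take $F_i(S)=S^{a_i}e^{-S/|v_i|^2}$, so that $|v_i|^{-1}\int_0^\infty F_i=\Gamma(a_i+1)|v_i|^{2a_i+1}$. Since $\sum_ib_i(a_i+\frac12)=n/2$, we obtain

$$
\log(J_s/J^*)\ge B_1:=\sum_ib_i\Phi(a_i)-\Phi(s). \tag{3}
$$

If all $a_i\le s$, concavity gives $\Phi(a_i)\ge(a_i/s)\Phi(s)$. Then $B_1\ge0$ by (2), as required.

**Second bound.** Suppose instead that some $a_j>s$. By (2),

$$
g(u_j)\ge h_*:=\frac n{n-1}\cdot\frac{2s}{1+2s}.
$$

For $0<\lambda<1$, the set $\{g\ge\lambda h_*\}$ contains $\lambda u_j+(1-\lambda)\Omega$. Thus

$$
\int_\Omega g^s\ge h_*^s\operatorname{vol}\Omega\int_0^1s\lambda^{s-1}(1-\lambda)^D\,d\lambda,
$$

which says that $J_s\ge\Gamma(s+1)h_*^sJ_0$. Barthe's inequality with $F_i(S)=e^{-S/|v_i|^2}$ gives

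$$
J_0\ge\prod_i|v_i|^{b_i}=n^{(D+1)/2}\exp\Big(-\tfrac12\sum_ib_i\Lambda(a_i)\Big).
$$

Since $J^*=\Gamma(s+1)h_*^s\,n^{(D+1)/2}e^{-\Lambda(s)/2}$, we obtain

$$
2\log(J_s/J^*)\ge B_2:=\Lambda(s)-\sum_ib_i\Lambda(a_i). \tag{4}
$$

By Lemma A.1 and (2),

$$
B_1+\theta B_2=\sum_ib_if(a_i)-f(s)\ge0 .
$$

So at least one of $B_1,B_2$ is nonnegative, and (3) or (4) gives $J_s\ge J^*$.

**Equality.** An ellipsoid in $\mathbb R^d$ that supports a probability measure with covariance $\Sigma$ has volume at least $\operatorname{vol}(B^d)\,d^{d/2}\sqrt{\det\Sigma}$. For the unit ball, this follows from $\operatorname{tr}\Sigma\le1$ and AM–GM. The general case follows by an affine map.

For $g=1-\sum_ix_i$, put mass $1/n$ at each of the $D$ nonzero vertices of the simplex, with $\omega=0$. Spread the remaining mass $(2s+1)/n$ uniformly over $\{0\}\times S^{2s-1}$. This measure is supported in $K$, and

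$$
\det\Sigma=\frac{2s+1}{n^{D+1}}\Big(\frac{2s+1}{2sn}\Big)^{2s},\qquad\operatorname{vol}K=\frac{\pi^s}{\Gamma(D+s+1)}.
$$

With $d=n-1$, the resulting lower bound on the volume ratio equals the stated upper bound. ∎

## B The number of optimal features

### B.1 Level sets

Translate so that $V(0)=0$. For $\lambda\ge1$, convexity gives

$$
\Omega_{\lambda L}\subset\lambda\Omega_L,\qquad K_{\lambda L}\subset\lambda K_L. \tag{5}
$$

Hence replacing $L$ by $\lambda L$ multiplies $\operatorname{vol}K_L$ and $\operatorname{vol}\mathcal E(K_L)$ by at most $\lambda^{2D}$.

Also $p_0\operatorname{vol}\Omega_1\le e$. For $L\ge1$, it follows that

$$
p_0\operatorname{vol}\Omega_L\le eL^D,\qquad P(V>L)\le\int_L^\infty e^{-t}p_0\operatorname{vol}\Omega_t\,dt\le C_DL^De^{-L}. \tag{6}
$$

The same argument applies in dimension $2D$ to $\mu=P\otimes\mathcal N(0,I)$, whose level sets are the $K_L$.

Fix $\delta\in(0,\frac12)$. By (5), $\Omega_{L/2}$ contains a ball of radius $R_L/2$, say with centre $x_1$. Put

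$$
K_L^\delta=(1-\delta)K_L+\delta(x_1,0).
$$

For $(q,\omega)\in K_L^\delta$ and $|x-q|\le\delta R_L/2$, we have

$$
V(x)+\frac{|\omega|^2}{2(1-\delta)}\le(1-\delta/2)L. \tag{7}
$$

Indeed, $(x,\omega)=(1-\delta)(x',\xi)+\delta(x'',0)$ with $(x',\xi)\in K_L$ and $x''\in\Omega_{L/2}$. The left side of (7) is therefore at most $(1-\delta)(V(x')+|\xi|^2/2)+\delta L/2$.

### B.2 Wave packets

Let $\gamma_v$ be the density of $\mathcal N(0,vI)$. Put $\chi=\sqrt{\gamma_{l^2/(4\delta)}}$ and $e_{q,\omega}(x)=\chi(x-q)e^{i\omega\cdot x/l}$. These are unit vectors in $L^2$, and Plancherel's theorem gives

$$
\iint|\langle f,e_{q,\omega}\rangle|^2\,dq\,d\omega=(2\pi l)^D\|f\|^2. \tag{8}
$$

**Lemma B.1.** *Let $0\le\tilde p\le p$. Call $q$ good if*

$$
\int\big(\sqrt{\tilde p(x)}-\sqrt{\tilde p(q)}\big)^2\chi(x-q)^2\,dx\le\delta^2\tilde p(q).
$$

*For each $N$, there is a function $0\le\vartheta\le1$ on $\mathbb R^{2D}$ with integral $(2\pi l)^DN$ such that every truncated feature map of length $N$ satisfies*

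$$
\operatorname{err}_P(\phi)\ge\int_{q\text{ good}}\int\tilde p(q)\,\gamma_{1-\delta}(\omega)\,(1-2\delta-\vartheta(q,\omega))_+\,d\omega\,dq .
$$

*Proof.* Replacing $p$ by $\tilde p$ can only lower the error. So $\operatorname{err}_P(\phi)\ge\operatorname{tr}((I-\Pi)T_{\tilde p})$, where $\Pi$ projects onto the top $N$ eigenvectors of $T_{\tilde p}$. Two Gaussian integrals give

$$
k(x,x')=\iint e_{q,\omega}(x)\,\overline{e_{q,\omega}(x')}\,\gamma_{1-\delta}(\omega)\,d\omega\,dq .
$$

The trace is therefore $\iint\gamma_{1-\delta}(\omega)\,\|(I-\Pi)\sqrt{\tilde p}\,e_{q,\omega}\|^2\,d\omega\,dq$.

Put $\vartheta=\|\Pi e_{q,\omega}\|^2$, whose integral is given by (8). For good $q$, the triangle inequality gives

$$
\|(I-\Pi)\sqrt{\tilde p}\,e_{q,\omega}\|\ge\sqrt{\tilde p(q)}\,\big(\sqrt{1-\vartheta}-\delta\big)_+ .
$$

The square of the right side is at least $\tilde p(q)(1-2\delta-\vartheta)_+$. ∎

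### B.3 Proof of the first formula in Theorem 2

Rescale the data so that $l=1$. We fix $\delta$, let $L\to\infty$, and finally let $\delta\to0$. Choose $A=A(\delta,D)$ so that a vector with law $\mathcal N(0,\frac{1+\delta}{4\delta}I)$ has norm above $A\sqrt L$ with probability at most $e^{-2L}$, for all $L\ge1$.

**Lower bound.** Tile $\mathbb R^D$ by cubes of diameter $\delta R_L/2$. On each cube, let $\tilde p$ be the infimum of $p$ there. By (7), on $K_L^\delta$ we have

$$
\tilde p(q)\ge p_0e^{-(1-\delta/2)L},\qquad\tilde p(q)\gamma_{1-\delta}(\omega)\ge p_0(2\pi)^{-D/2}e^{-(1-\delta/2)L}.
$$

Suppose such a $q$ is at distance at least $A\sqrt L$ from the faces of its cube. Then the integral in the definition of a good point is at most $p_0e^{-2L}$, so $q$ is good for large $L$.

Under a uniformly random shift of the tiling, each $q$ fails this distance condition with probability $O(\sqrt L/R_L)=o(1)$. Thus, for some shift, the good part of $K_L^\delta$ has volume $(1-o(1))(1-\delta)^{2D}\operatorname{vol}K_L$. Lemma B.1, applied with error at most $e^{-L}$, now yields

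$$
(2\pi)^DN_*(e^{-L})\ge(1-o(1))(1-2\delta)(1-\delta)^{2D}\operatorname{vol}K_L-O(e^{-\delta L/2}).
$$

**Upper bound.** The functions $g_x=\sqrt{\gamma_{1/4}(\cdot-x)}$ satisfy $\langle g_x,g_{x'}\rangle=k(x,x')$. Hence $S=\mathbb E[g_X\otimes g_X]$ has the same nonzero eigenvalues as $T_p$.

For a set $K'\subset\mathbb R^{2D}$ of finite volume, put $B=(2\pi)^{-D}\int_{K'}e_{q,\omega}\otimes e_{q,\omega}$. By (8), $0\preceq B\preceq I$. Its trace is at most $N=\lceil(2\pi)^{-D}\operatorname{vol}K'\rceil$. Therefore $\operatorname{tr}(BS)\le\sum_{j\le N}\lambda_j$.

A Gaussian integral gives

$$
(2\pi)^{-D}|\langle g_x,e_{q,\omega}\rangle|^2=\gamma_{(1+\delta)/(4\delta)}(q-x)\,\gamma_{1+\delta}(\omega).
$$

So, with independent standard normal vectors $Z,Z'$,

$$
\sum_{j>N}\lambda_j\le\Pr\Big[\Big(X+\sqrt{\tfrac{1+\delta}{4\delta}}\,Z,\ \sqrt{1+\delta}\,Z'\Big)\notin K'\Big].
$$

Form $K'$ by adding the set $\{|x|\le A\sqrt L\}\times\{0\}$ to $K_{(1+\delta)L}$ and then dilating $\omega$ by $\sqrt{1+\delta}$. By the tail bound for $\mu$, the probability is at most $e^{-L}$ for large $L$. The added set lies in a translate of $(A\sqrt L/R_L)K_{(1+\delta)L}$. Hence

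$$
\operatorname{vol}K'\le(1+o(1))(1+\delta)^{5D/2}\operatorname{vol}K_L . \qquad∎
$$

## C The number of Hermite features

### C.1 Estimates for all parameters

For each $x$, the numbers $\phi_c(x)^2$ form a probability distribution on multi-indices $c$, with independent coordinates. The residual $r(x)$ is the probability that $c$ is discarded. For $0\le z<1/\rho$, Mehler's formula with parameter $\rho z$ gives

$$
\sum_c\phi_c^\rho(y)^2z^c=\sqrt{\frac{1-\rho^2}{1-\rho^2z^2}}\,\exp\Big(\frac{(1-\rho)(z-1)}{1+\rho z}\,y^2\Big). \tag{9}
$$

Say that a Hermite map has *level* $M\ge0$ if it keeps every $c$ with $\beta\cdot c<M$ and none with $\beta\cdot c>M$. Every Hermite map has a level. Put $\nu_i=1+M/\beta_i$.

**Lemma C.1.** *A Hermite map of length $N$ and level $M$ has the following properties.*

*(a) $N\ge\nu_i-1$ for each $i$, and*

$$
\frac{M^D}{D!\prod_i\beta_i}\le N\le\frac{(M+\sum_i\beta_i)^D}{D!\prod_i\beta_i}.
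$$

*(b) If $M\ge1$, then $r(x)\le eM^{D/2}e^{Q(x)-M}$.*

*(c) If $r(x)\le\frac12$, then $\nu_i\ge\frac1{120}\max\{(1-\rho_i)^{-1},\ (1-\rho_i)y_i^2\}$ for each $i$.*

*(d) For any $x,\omega\in\mathbb R^D$, let $Y_i$ be independent Poisson variables with means*

$$
m_i=\frac{1-\rho_i}{1+\rho_i}\,y_i^2+\frac{\omega_i^2}{2(1-\rho_i)}.
$$

*Then*

$$
\sqrt{r(x)}+\sqrt{\Pr[\beta\cdot Y\le M]}\ \ge\ e^{-|\omega|^2/4}\prod_i(1-\rho_i^2)^{1/4}.
$$

*Proof.* (a) The first claim counts the kept indices on one axis. The unit cubes $c+[0,1)^D$ of the kept indices cover $\{t\ge0:\beta\cdot t<M\}$. They lie inside $\{t\ge0:\beta\cdot t\le M+\sum_i\beta_i\}$. Comparing volumes gives the second claim.

(b) Apply Markov's inequality to $e^{t\beta\cdot c}$ with $t=1-1/M$, using (9) at $z=e^{t\beta_i}$. By concavity of $1-e^{-u}$, the fraction under the square root is at most $1/(1-t)=M$. The coefficient of $y_i^2$ increases in $z$ and equals $(1-\rho_i)^2/(2\rho_i)$ at $z=1/\rho_i$. Multiplying over $i$ proves the bound.

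(c) We have $\Pr[c_i\le\nu_i]\ge\frac12$. Apply Markov's inequality to $z^{c_i}$ with $z=e^{-1/\nu_i}$. Since $1-\rho_i^2z^2\ge1-z\ge1/(2\nu_i)$, equation (9) gives

$$
\frac12\le e\,\min\Big\{1,\sqrt{4(1-\rho_i)\nu_i}\Big\}\exp\Big(-\frac{(1-\rho_i)y_i^2}{4\nu_i}\Big).
$$

Both lower bounds on $\nu_i$ follow.

(d) For $\zeta=\xi+i\eta$, put $h_c=e^{-|\zeta|^2/2}\zeta^c/\sqrt{c!}$. The numbers $|h_c|^2$ are Poisson probabilities with mean $|\zeta|^2$. The identity $\sum_cH_c(u)t^c/c!=e^{2ut-t^2}$ gives

$$
\Big|\sum_c\phi_c^\rho(y)h_c\Big|^2=\sqrt{1-\rho^2}\,\exp\Big(-\big(\sqrt{1-\rho}\,y-\sqrt{1+\rho}\,\xi\big)^2-(1-\rho)\eta^2\Big).
$$

In coordinate $i$, choose $\xi$ to make the first square vanish, and take $\eta=\omega_i/\sqrt{2(1-\rho_i)}$. Multiply over the coordinates. Then apply Cauchy–Schwarz separately to the kept and the discarded indices. ∎

### C.2 Proof of the second formula in Theorem 2

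Again take $l=1$ and fix $\delta\in(0,\frac12)$. Implied constants may depend on $P$ and $\delta$, but not on $L$ or the Hermite parameters.

**Upper bound.** As in Appendix A, we can write $\mathcal E(K_L)=\{Q(x)+|\omega|^2/2\le M\}$ for some parameters $x_0,U,\sigma$ and some $M$. Its volume is $(2\pi M)^D\prod_i\sigma_i/D!$.

John's theorem gives $L\le M\le4D^2L$. The ellipsoid contains $\Omega_L\times\{0\}$, so $\sigma_i\sqrt{2M}\ge R_L$. Thus $\sigma_i\to\infty$ and $\beta_i\sigma_i\to1$. By Lemma C.1(a), a Hermite map of level $M$ has length $(1+o(1))(2\pi)^{-D}\operatorname{vol}\mathcal E(K_L)$.

On $\Omega_L$, containment gives $Q+L-V\le M$. Lemma C.1(b) and (6) then give

$$
\operatorname{err}_P\le eM^{D/2}e^{-L}p_0\operatorname{vol}\Omega_L+P(V>L)\lesssim L^{3D/2}e^{-L}.
$$

Applying this construction at $(1+\delta)L$ gives error at most $e^{-L}$ for large $L$. By (5), it increases the volume by at most $(1+\delta)^{2D}$.

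**Lower bound.** Take a shortest Hermite map with error at most $e^{-L}$, and let $M$ be its level. Use its axes as coordinate axes, and let $W_i\ge2R_L$ be the width of $\Omega_L$ along axis $i$. The upper bound, Theorem 3 and (6) give

$$
N\lesssim L^{D/2}\operatorname{vol}\Omega_L\le\prod_i(W_i\sqrt L),\qquad N\lesssim L^{3D/2}.
$$

*Step 1: points that the map must capture.* Put

$$
\mathcal S=\big\{(x,\omega):|\omega|^2\le2L,\ \ r(x)\le p_0^{-1}e^{-\delta L/2-|\omega|^2/2}\big\}.
$$

Since $\int rp\le e^{-L}$, the set $\{rp>e^{-L}\}$ has volume at most $1$. Let $(q,\omega)\in K_L^\delta$. By (7), $(x,\omega)\in\mathcal S$ for every $x$ outside this exceptional set with $|x-q|\le\delta R_L/2$.

For large $L$, every half of this ball has volume greater than $1$. So no hyperplane strictly separates $q$ from these points $x$. Hence the closed convex hull of $\mathcal S$ contains $K_L^\delta$.

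In particular, for each $i$, the set $\mathcal S$ contains a point with $|y_i|\ge W_i/4$ and a point with $\omega_i^2\ge L/2$. For large $L$, $r\le\frac12$ on $\mathcal S$. Lemma C.1(c) gives

$$
\nu_i\gtrsim\max\{(1-\rho_i)^{-1},\ (1-\rho_i)W_i^2\}. \tag{10}
$$

Since $\nu_i\le N+1$, it follows that $1-\rho_i\ge L^{-O(1)}$. On $\mathcal S$, the term $\sqrt{r(x)}$ in Lemma C.1(d) is therefore negligible against the right side. For large $L$, we obtain

$$
\Pr[\beta\cdot Y\le M]\ge e^{-2L}\qquad\text{for all }(x,\omega)\in\mathcal S. \tag{11}
$$

*Step 2: every $\beta_i$ tends to zero.* We claim that $\nu_i\gtrsim L/(1-\rho_i)$. If $1-\rho_i\ge1/64$, this follows from (10) and $W_i^2\ge L$.

Otherwise, take a point of $\mathcal S$ with $\omega_i^2\ge L/2$. There $m_i\ge L/(4(1-\rho_i))>16L$, so

$$
\Pr[Y_i\le m_i/2]\le e^{-m_i/8}<e^{-2L}.
$$

By (11), $M/\beta_i>m_i/2$, which proves the claim.

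Multiplying the claim by the second bound in (10) gives $\nu_i\gtrsim W_i\sqrt L$ for every $i$. On the other hand, Lemma C.1(a) gives $\prod_i\nu_i\lesssim N\lesssim\prod_i(W_i\sqrt L)$. So $\nu_i\lesssim W_i\sqrt L$ for every $i$. Now (10) gives $1-\rho_i\lesssim\sqrt L/W_i\to0$. Hence

$$
\beta_{\max}:=\max_i\beta_i\to0,\qquad M=\beta_i(\nu_i-1)\gtrsim L .
$$

*Step 3: an enclosing ellipsoid.* Let $(x,\omega)\in\mathcal S$ and put $\bar m=\sum_i\beta_im_i$. For $t\ge0$, the Poisson moment generating function gives

$$
\mathbb E\,e^{-t(\beta\cdot Y-\bar m)}\le e^{t^2\beta_{\max}\bar m/2}.
$$

If $M\le(1-\delta)\bar m$, taking $t=\delta/\beta_{\max}$ gives

$$
\Pr[\beta\cdot Y\le M]\le\exp\big(-\delta^2M/(2\beta_{\max})\big).
$$

By Step 2, this contradicts (11) for large $L$. So $\bar m\le M/(1-\delta)$.

Since $\beta_{\max}\to0$, we have $\bar m=(1+o(1))(\sum_i\beta_i^2y_i^2+|\omega|^2)/2$, uniformly in $(x,\omega)$. Thus $\mathcal S$, and with it $K_L^\delta$, lies in the ellipsoid

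$$
\sum_i\beta_i^2y_i^2+|\omega|^2\le(1+o(1))\frac{2M}{1-\delta}.
$$

By Lemma C.1(a), its volume is at most $(1+o(1))(1-\delta)^{-D}(2\pi)^DN$. Its volume is also at least $\operatorname{vol}\mathcal E(K_L^\delta)=(1-\delta)^{2D}\operatorname{vol}\mathcal E(K_L)$. Letting $L\to\infty$ and then $\delta\to0$ completes the proof. ∎

## D Proof of Theorem 1

### D.1 Parts 1 and 2

Apply Theorem 3 with $s=D/2$ and $g=2(L-V)$ on $\Omega_L$. This gives $\operatorname{vol}\mathcal E(K_L)\le\kappa_D\operatorname{vol}K_L$, and Theorem 2 gives part 1.

For independent exponential coordinates, $R_L$ is proportional to $L$, so the tails are wide. Every $K_L$ is a linear image of the extremal body in Theorem 3. This gives part 2. ∎

### D.2 Part 3

Recall that $\mu=P\otimes\mathcal N(0,I)$. The function $L\mapsto\mu(K_L)$ increases strictly and continuously from $0$ to $1$. Choose $L$ with $\mu(K_L)=1-\alpha$.

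**Optimal features.** Fix $0<L'<L$, and suppose that $(2\pi l)^DN\le\operatorname{vol}K_{L'}$. Apply Lemma B.1 with $\tilde p=p$. The density is bounded, and it is positive and continuous in the interior of its support. Every interior point is therefore good for small $l$. By dominated convergence,

$$
\operatorname{err}_P\ge1-\int\vartheta\,d\mu-\|\gamma_{1-\delta}-\gamma_1\|_1-2\delta-o(1).
$$

The set $K_{L'}$ is a superlevel set of the density of $\mu$. Since $0\le\vartheta\le1$ and $\int\vartheta\le\operatorname{vol}K_{L'}$, we have $\int\vartheta\,d\mu\le\mu(K_{L'})<1-\alpha$. For small $\delta$ and then small $l$, the error exceeds $\alpha$. Letting $L'\uparrow L$ gives

$$
\liminf_{l\to0}\,(2\pi l)^DN_*(\alpha)\ge\operatorname{vol}K_L .
$$

**Hermite features.** Fix $L'>L$ and write $\mathcal E(K_{L'})=\{Q+|\omega|^2/2\le M\}$. Take a Hermite map of level $M$ with these parameters. As $l\to0$, we have $\beta_i\sim l/\sigma_i$. By Lemma C.1(a), the length is asymptotic to $(2\pi l)^{-D}\operatorname{vol}\mathcal E(K_{L'})$.

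For fixed $x$ and $t<1$, equation (9) gives $\mathbb E\,e^{t\beta\cdot c}\to(1-t)^{-D/2}e^{tQ(x)}$. So $\beta\cdot c$ converges in distribution to $Q(x)+|Z|^2/2$, with $Z$ standard normal. By dominated convergence, the error tends to $1-\mu(\mathcal E(K_{L'}))<\alpha$. Theorem 3 and $L'\downarrow L$ give

$$
\limsup_{l\to0}\,(2\pi l)^DN_H(\alpha)\le\kappa_D\operatorname{vol}K_L . \qquad∎
$$

### D.3 Part 4

Rescale so that $l=1$, and let $L=\log(1/\alpha)$ be large in terms of $D$ alone. Let $F=\mathcal E(\Omega_{2L})$ have semi-axes $A_i$.

**Hermite features.** Use the centre and axes of $F$, the scales $\sigma_i=A_i/\sqrt L$, and level $2L$. Then $Q\le L/2$ on $F$. By Lemma C.1(b) and (6), the error is at most

$$
e(2L)^{D/2}e^{-3L/2}+C_D(2L)^De^{-2L}\le\alpha .
$$

Hence $N_H(\alpha)\le\prod_i(1+2L/\beta_i)$.

**Optimal features.** By John's theorem and (5), $\Omega_{L/4}$ contains an ellipsoid $F'$ with semi-axes $A_i/(8D)$. Let $P'$ be the Gaussian with the centre and axes of $F'$ and scales $\sigma_i/(8D)$. Then $P'(F')\ge1-e^{-L/3}$, and the density of $P'$ is at most $C'_DL^{D/2}/\operatorname{vol}F$.

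Since $p_0\operatorname{vol}F\ge P(\Omega_{2L})\ge\frac12$, we have $p\ge e^{-L/4}/(2\operatorname{vol}F)$ on $F'$. Thus every truncated map with $\operatorname{err}_P\le e^{-L}$ satisfies

$$
\operatorname{err}_{P'}\le2C'_DL^{D/2}e^{-3L/4}+e^{-L/3}<e^{-L/4}.
$$

Let $\beta_i'$ be the parameters of $P'$. Concavity of $\operatorname{arsinh}$ gives $\beta_i'\le8D\beta_i$. Put $n_i=\lfloor L/(4D\beta_i')\rfloor$.

The eigenvalues of $P'$ strictly decrease in each coordinate of $c$. If $N<\prod_i(n_i+1)$, the top $N$ therefore include no index with $c_i\ge n_i$ for all $i$. The eigenvalues of these indices sum to $e^{-\sum_i\beta_i'n_i}\ge e^{-L/4}$, a contradiction. Hence $N_*(\alpha)\ge\prod_i(n_i+1)$.

Finally, for each $i$,

$$
1+2L/\beta_i\le1+64D^2(n_i+1)\le(9D)^2(n_i+1).
$$

Multiplying over $i$ proves part 4. ∎
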